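\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Node}{\mathcal{V}}
\newcommand{\Item}{\mathcal{L}}
\newcommand{\Poly}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1}#2}}\end{center}}

\title{Influence Maximization for Multiple Products with Arbitrary Costs:\\
Beyond the Factor $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform running $k$ viral marketing campaigns must pick seed users for each
of them, so that no campaign overspends its budget and no user receives too
many ads. Du et al.\ (2016) approximate the best total influence within a factor
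close to $\max\{k_a,1\}/(2k+2)$, where $k_a$ is the number of budgets that their
algorithm exhausts. This factor is below $1/2$ and can vanish as $k$ grows. We give
a randomized polynomial-time algorithm with factor $0.54$ for any number of
products and arbitrary costs. If every user accepts at least $u$ ads, the factor
is at least $1-1/e-0.092/u-\delta$ for any fixed $\delta>0$, whereas $1-1/e$ cannot
be beaten even for one product. All constraints hold with probability one. The
result applies to arbitrary monotone submodular influence functions, and it needs
only unbiased samples of their values.
\end{abstract}

\section{Introduction}

A social platform usually hosts many advertising campaigns at once. Each campaign
starts from a few seed users and then spreads along its own diffusion network. In
the model of \citet{Du16}, the host maximizes the total expected number of timely
adoptions under two kinds of restrictions:
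\begin{itemize}
\item \textbf{User Constraints:} user $j$ can be a seed for at most $u_j$ products.
\item \textbf{Product Constraints:} each of the $k$ products has a budget, and the
price of a seed depends on both the user and the product.
\end{itemize}
The objective is a sum of monotone submodular functions, one for each product. The
main theorem of \citet{Du16} gives, in near-linear time, the approximation factor
\[
\frac{\max\{k_a,1\}}{(2k+2)(1+3\delta)},
\]
where $k_a\le k$ counts the budgets that are active in the computed solution.

Several special cases are now well understood. The factor $1-1/e$ is attainable for
one product \citep{Svi04} and in the absence of budgets \citep{Von08}. Additive
objectives give the generalized assignment problem, for which a configuration LP
yields $1-1/e$ and slightly more \citep{FGMS11,FV06}. With uniform costs the
constraints are two matroids, so local search gives $1/2-\delta$ \citep{LSV10}, and
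\citet{LK19} reach $1-1/e$ for independent cascades by LP rounding. For the full
problem, constant factors follow from contention resolution schemes \citep{CVZ14}.
\citet{KK26} call the case $u_j\equiv1$ budgeted submodular welfare, and obtain a
factor of about $1/14.85$ for a generalization of it, even when users arrive online
in random order. We know of no published factor above $1/2$ for arbitrary costs.

The difficulty is that two losses occur together. Optimizing a single submodular
function costs a factor $1-1/e$. In addition, a relaxation that handles expensive
seeds lets each product choose at random how to spend its budget, and these choices
collide at the users. Resolving collisions at a user of capacity $u$ costs a factor
$1-u^ue^{-u}/u!$. An analysis that multiplies the two factors cannot certify more
than $0.40$ for $u=1$ or $0.47$ for $u=2$, and it stays $\Theta(1/\sqrt u)$ below
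$1-1/e$. \emph{Our goal is therefore a relaxation in which both losses are charged
to a single user and can be bounded together.}

The contributions of this paper are as follows.
\begin{itemize}
\item We prove the factor $\alpha_u-\delta$ for arbitrary costs and any number of
products (Theorem~\ref{thm:main}), where $u=\min_j u_j$ and
\begin{equation}\label{eq:alpha}
\alpha_u:=\Bigl(1-\frac1u\Bigr)\Bigl(1-\frac1e\Bigr)+\frac{0.5402}{u}
\;>\;1-\frac1e-\frac{0.092}{u}.
\end{equation}
This gives $0.54$ on every instance, $0.586$ for $u=2$, and $0.609$ for $u=4$. For
no value of $u$ can polynomially many value queries beat $1-1/e$ by a constant,
because the user constraints are vacuous when $k=1$ \citep{NW78}.
\item We introduce a linear relaxation whose rounding loss splits into one concave
allocation problem per user. It has exponentially many inequalities, which we handle
by online gradient ascent with directions sampled from the rounding itself.
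\item We bound the loss in the single-user problem (Theorem~\ref{thm:single}). The
step beyond $1/2$ comes from an overflow inequality for sums of independent
nonnegative random variables.
\end{itemize}
The main algorithm runs in polynomial time for fixed $\delta$, but not in near-linear
time. As a complement, we note that a small change to the threshold greedy algorithm
already makes its factor independent of $k$, with a near-linear number of evaluations.

Section~\ref{sec:est} describes how influence is accessed. Section~\ref{sec:con}
states the problem and relaxes it. Section~\ref{sec:max} presents the algorithms and
their guarantees, and Section~\ref{sec:end} concludes. The appendix contains all
deferred proofs.

\section{Influence Estimation}\label{sec:est}

Let $\Item$ be the set of $k$ products and $\Node=\{1,\dots,n\}$ the set of users. In
the continuous-time model, every edge in the network of product $i$ has an independent
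random transmission time. The influence $\sigma_i(R,T_i)$ of a seed set $R$ is the
expected number of users within distance $T_i$ of $R$. For a weight $a_i>0$, the
function $f_i(R)=a_i\sigma_i(R,T_i)$ is monotone and submodular, with
$f_i(\emptyset)=0$ \citep{GS12}. From now on the $f_i$ may be any functions with these
three properties. We write $f_i(j|R)=f_i(R\cup\{j\})-f_i(R)$. The multilinear extension
is $F_i(p)=\E f_i(R)$, where $R$ contains each $j$ independently with probability $p_j$.

Let $\Node_i$ be the set of users whose price fits in the budget of product $i$. We
delete products with $\Node_i=\emptyset$, and let $\OPT$ be the optimum of
problem~\eqref{eq:problem} below. We use the following form of access.

\paragraph{Sampling Oracle.} The objective is scaled so that $\OPT\ge1/n$. A query
$(i,R)$ with $R\subseteq\Node_i$ returns a fresh random number in $[0,1]$ with mean
$f_i(R)$.

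\medskip
An exact value oracle takes this form after division by $\max_if_i(\Node_i)$, since by
subadditivity some feasible singleton then has value at least $1/n$. For diffusion
networks we divide by $n\max_ia_i$ and answer a query by simulating one cascade. Here
$\OPT\ge1/n$ because a seed counts as influenced. Accurate influence estimates are
never needed by the main algorithm.

\section{Constraints and Their Relaxation}\label{sec:con}

\subsection{Overall Problem Formulation}

Normalize every budget to $1$. Let $c_{ij}>0$ be the cost of user $j$ for product $i$,
and let $c_i(R)=\sum_{j\in R}c_{ij}$. The capacities $u_j$ are positive integers, and
$u=\min_ju_j$. An assignment $S\subseteq\Item\times\Node$ has seed sets
$S_i=\{j:(i,j)\in S\}$. The problem is
\begin{equation}\label{eq:problem}
\max\ f(S)=\sum_{i\in\Item}f_i(S_i)\quad\text{subject to}\quad
c_i(S_i)\le1\ \ \forall i,\qquad |\{i:j\in S_i\}|\le u_j\ \ \forall j.
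\end{equation}

\subsection{Product Constraints}

Fix an integer $q\ge3$ and put $\epsilon=1/q$. A \emph{type} of product $i$ is a set
$H\subseteq\Node_i$ with $|H|\le q^4$ and $c_i(H)\le1$. Its residual budget and its set
of \emph{light} users are
\[
b_{iH}=1-c_i(H),\qquad L_{iH}=\{j\in\Node_i\setminus H:\ c_{ij}\le\epsilon^3b_{iH}\}.
\]
A product of type $H$ sets money aside for $H$ and spends the remainder on light users.
This is the partial enumeration used for a constant number of knapsacks \citep{KST13}.
We cannot enumerate the types of all $k$ products jointly, so each product gets a
distribution over types, as in the configuration LP of \citet{FGMS11}.

\subsection{Linear Relaxation}

The variable $\lambda_{iH}$ is the probability of type $H$. The variable $Y_{iHj}$ is
the probability of having that type and requesting user $j$, and $W_{iHj}$ is the
expected value credited to this request. Let $\Poly$ be the polytope of all
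$x=(\lambda,Y,W)$ satisfying
\begin{gather*}
\sum_H\lambda_{iH}=1,\qquad 0\le W_{iHj}\le Y_{iHj}\le\lambda_{iH},\qquad
Y_{iHj}=0\ \text{ if } j\notin H\cup L_{iH},\\
\sum_{j\in L_{iH}}c_{ij}Y_{iHj}\le b_{iH}\lambda_{iH},\qquad
\sum_{i,H}Y_{iHj}\le u_j .
\end{gather*}
It lies in $[0,1]^M$ with $M\le k(n+1)^{q^4}(2n+1)$. The total credit is
$W(x)=\sum_{i,H,j}W_{iHj}$. To relate credits to influence, define for
$A,R\subseteq\Node_i$ the linear function
\begin{equation}\label{eq:slack}
\ell_{iH}^{A,R}(x)=\lambda_{iH}f_i(R)+\sum_{j\in A}\bigl(Y_{iHj}\,f_i(j|R)-W_{iHj}\bigr).
\end{equation}
The inequalities $\ell_{iH}^{A,R}\ge0$ refine those of \citet{NW81}: they bound the
credit of every subset $A$, and not only the total. They hold at a nearly optimal point.

\begin{lemma}\label{lem:relax}
There is $x^*\in\Poly$ such that $W(x^*)\ge(1-\epsilon)\OPT$ and
$\ell_{iH}^{A,R}(x^*)\ge0$ for all $i,H,A,R$.
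\end{lemma}

\begin{proof}
Let $O$ be optimal and fix $i$. If $|O_i|\le q^4$, put $H_i=O_i'=O_i$. Otherwise sort
$O_i$ by nonincreasing cost and cut its first $q^4$ users into $q$ consecutive blocks
of size $q^3$. By submodularity, the losses $f_i(O_i)-f_i(O_i\setminus B)$ of the blocks
$B$ sum to at most $f_i(O_i)$. Choose a block $B$ with loss at most $\epsilon f_i(O_i)$.
Put $O_i'=O_i\setminus B$, and let $H_i$ consist of the users before $B$. Each user after
$B$ costs at most $c_i(B)/q^3\le\epsilon^3b_{iH_i}$ and is therefore light. Together
these users cost at most $b_{iH_i}$.

Set $\lambda_{iH_i}=1$. For $j\in O_i'$ set $Y_{iH_ij}=1$ and
$W_{iH_ij}=f_i(j\,|\,O_i'\cap\{1,\dots,j-1\})$. Set all other variables to zero. This
defines $x^*\in\Poly$ with $W(x^*)=\sum_if_i(O_i')\ge(1-\epsilon)\OPT$. By submodularity
and monotonicity,
\[
\sum_{j\in A}W_{iH_ij}\le f_i(A\cap O_i')\le f_i(R)+\sum_{j\in A\cap O_i'}f_i(j|R).
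\]
This is the required inequality for $H=H_i$. For the other types,
$\ell_{iH}^{A,R}(x^*)=0$.
\end{proof}

\section{Influence Maximization}\label{sec:max}

\subsection{Overall Algorithm}

For $0\le z\le y\le1$ define
\[
\psi(y,z)=1-(1-z)^{1/y}\quad(y>0),\qquad\psi(0,0)=0.
\]
We will see that a request of size $y$ which is granted with probability $z$ earns the
fraction $\psi(y,z)$ of its credit. Algorithm~1 draws the types and then divides the
capacity of each user so as to maximize these earnings.

\algbox{Algorithm 1: Rounding a point $x\in\Poly$}{
\begin{enumerate}
\item Independently for each $i$, draw a type $H_i$ with probabilities $\lambda_{iH}$.
Put $y_{ij}=Y_{iH_ij}/\lambda_{iH_i}$ and $w_{ij}=W_{iH_ij}/\lambda_{iH_i}$.
\item For each $j$, deterministically compute a feasible solution, optimal up to an
additive $\epsilon/n^2$, of
\[
\max\ \sum\nolimits_iw_{ij}\,\psi(y_{ij},z_{ij})\quad\text{subject to}\quad
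0\le z_{ij}\le y_{ij},\quad\sum\nolimits_iz_{ij}\le u_j .
\]
\item Independently for each $j$, choose at most $u_j$ products so that $i$ is chosen
with probability $z_{ij}$. Let $Z_i$ be the set of users who chose $i$.
\item For each $i$, mark each user of $Z_i\setminus H_i$ independently with probability
$1-\epsilon$. Let $S_i=Z_i\cap H_i$, and add all marked users to $S_i$ if their total
cost is at most $b_{iH_i}$. Output $S$.
\end{enumerate}}

For Step~3, place disjoint half-open intervals of lengths $z_{ij}$ in $[0,u_j)$, draw
$U$ uniformly from $[0,1)$, and choose the intervals that meet $U+\mathbb Z$. By Steps~3
and~4, the output is always feasible.

Algorithm~2 finds the point to be rounded. It uses the outcome of Step~2 to decide
which of the functions~\eqref{eq:slack} to increase. We identify a linear function with
its coefficient vector and write $(a)_+=\max\{a,0\}$.

\algbox{Algorithm 2: Gradient ascent with sampled inequalities}{\par\smallskip
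Put $K=(2Mn/\epsilon)^2$. For $t=1,\dots,K$:
\begin{enumerate}
\item Let $x_t$ be the Euclidean projection of $K^{-1/2}\sum_{\tau<t}g_\tau$ onto $\Poly$.
\item For each $(i,H)$ with $\lambda_{iH}>0$ in $x_t$, run Steps 1--2 of Algorithm~1 on
$x_t$, with $H_i$ fixed to $H$. Draw $s$ uniformly from $(0,1]$ and put
\[
p_j=\bigl(1-(1-z_{ij})\,s^{-y_{ij}}\bigr)_+ .
\]
Let $A_{iH}=\{j:p_j>0\}$, and let $R_{iH}$ contain each $j$ independently with
probability $p_j$. For pairs with $\lambda_{iH}=0$, let $A_{iH}=R_{iH}=\emptyset$.
\item Let $g_t(\cdot)=\alpha_uW(\cdot)+\sum_{i,H}\ell_{iH}^{A_{iH},R_{iH}}(\cdot)$, with
each value of $f_i$ replaced by an oracle sample.
\end{enumerate}
Choose $t\in\{1,\dots,K\}$ uniformly and output the result of Algorithm~1 on $x_t$.}

\paragraph{Remark 1.} Every step takes time polynomial in $M$, $1/\epsilon$ and the
input length. The projection is a convex quadratic program. In Step~2 of Algorithm~1,
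each summand is concave in $z_{ij}$, and it is $1$-Lipschitz because $w_{ij}\le y_{ij}$.
Greedy allocation on a grid of mesh $\epsilon/(2kn^2)$ therefore gives the required
accuracy. We analyze the algorithm with exact real powers and random numbers. All
quantities involved are polynomially bounded, so using polynomially many bits changes
the expectations below by an exponentially small amount, which is absorbed in $\delta$.

\subsection{Theoretical Guarantees}

We first analyze Step~2 of Algorithm~1 for one user, and then derive the guarantee for
the whole problem.

\subsubsection{Single User}

\paragraph{Intuition.} A fully granted request earns $\psi(y,y)$, which increases from
$1-1/e$ to $1$ as $y$ goes from $0$ to $1$. Small requests thus suffer the full
submodular loss, but their sum is concentrated and they seldom overload the user. Large
requests cause collisions, but they suffer little submodular loss. No request incurs
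both losses in full.

\begin{theorem}\label{thm:single}
Let $v\ge1$. Let $(y_i,w_i)$, $i=1,\dots,k$, be independent, finitely supported random
pairs with $0\le w_i\le y_i\le1$ and $\sum_i\E y_i\le v$. Then
\[
\E\,\max\Bigl\{\sum_iw_i\psi(y_i,z_i):\ 0\le z_i\le y_i,\ \sum_iz_i\le v\Bigr\}
\ \ge\ \alpha_v\sum_i\E w_i .
\]
\end{theorem}

\paragraph{Analysis.} We need a bound on the amount by which random demand exceeds
the capacity.

\begin{claim}\label{cl:overflow}
Let $v\ge1$, and let $X_1,\dots,X_k$ be independent, bounded and nonnegative, with
$\mu=\sum_i\E X_i\le v$. Then
\[
\E\Bigl(\sum_iX_i-v\Bigr)_+\le\frac9{32}\sum_i\E X_i^2+\frac{25}{144}\Bigl(\frac\mu v\Bigr)^2 .
\]
\end{claim}

Requests with $y_i=0$ contribute zero to every sum below. For the others, the derivative
of $w_i\psi(y_i,\cdot)$ is $\phi_i(z)=(w_i/y_i)(1-z)^{1/y_i-1}$, which is nonincreasing.
Define the demand $d_i(\theta)$ at price $\theta\ge0$ as the length of the interval
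$\{z\in[0,y_i):\phi_i(z)>\theta\}$, and let $D(\theta)=\sum_id_i(\theta)$. These functions
are nonincreasing and right-continuous, and
\[
w_i\psi(y_i,z)=\int_0^\infty\min\{z,d_i(\theta)\}\,d\theta .
\]
Let $\theta_0=\inf\{\theta\ge0:D(\theta)\le v\}$. If $\theta_0=0$, take $z_i=d_i(0)$.
Otherwise take $z_i\in[d_i(\theta_0),d_i(\theta_0-)]$ with $\sum_iz_i=v$. In both cases
$z$ is feasible and $\sum_i\min\{z_i,d_i(\theta)\}=\min\{v,D(\theta)\}$ for all $\theta$.
Hence the maximum in the theorem is at least
$\int_0^\infty\min\{v,D(\theta)\}\,d\theta$.

For fixed $\theta$ the demands are independent and $\E D\le v$. By the Cauchy--Schwarz
inequality, $(\E D)^2\le v\sum_i\E[d_i^2/y_i]$. Claim~\ref{cl:overflow} now gives
\begin{equation}\label{eq:level}
\E\min\{v,D(\theta)\}\ge
\sum_i\E\Bigl[d_i(\theta)-\Bigl(\frac9{32}+\frac{25}{144\,v\,y_i}\Bigr)d_i(\theta)^2\Bigr].
\end{equation}
Write $h(y)=(1-y)^{1/y}$. Direct integration shows that
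\[
\int_0^\infty d_i\,d\theta=w_i\bigl(1-h(y_i)\bigr),\qquad
\int_0^\infty d_i^2\,d\theta=\int_0^{y_i}2z\,\phi_i(z)\,dz
=\frac{2w_iy_i\bigl(1-2h(y_i)\bigr)}{1+y_i}.
\]
So the integral of the right side of~\eqref{eq:level} equals
$\sum_i\E[w_i\Gamma_v(y_i)]$, where
\[
\Gamma_v(y)=\frac12+\frac{1-2h(y)}{2(1+y)}\Bigl(1-\frac y8-\frac{25}{36v}\Bigr).
\]
Theorem~\ref{thm:single} therefore follows from the next claim. Both claims are proved
in Appendix~\ref{app:single}.

\begin{claim}\label{cl:gamma}
For all $v\ge1$ and $y\in(0,1]$, we have $\Gamma_v(y)\ge\alpha_v$.
\end{claim}

\paragraph{Remark 2.} For $v=1$, the mean--variance estimate $(D-1)_+\le D^2/4$ (compare
\citealp{Bow69}) gives Claim~\ref{cl:overflow} with both constants equal to $1/4$. The
same calculation then yields exactly $1/2$ for every $y$. The gain over $1/2$ uses more
about the demand than its first two moments.

\paragraph{Remark 3.} For $v=1$, the constant in Theorem~\ref{thm:single} cannot be
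raised to $0.558$. Take many tiny deterministic requests with $w=y$ and total size $1/2$.
Add many requests that equal $(1,e^{-0.6})$ with tiny probabilities summing to $1/2$, and
are zero otherwise. In the limit, the maximum is $(1-1/e)/2$ with probability $e^{-1/2}$,
and $(1-e^{-0.6})/2+0.7e^{-0.6}$ otherwise. The expected credit is $(1+e^{-0.6})/2$, so
the ratio is $0.5573\ldots$

\subsubsection{General Case}

\paragraph{Intuition.} We do not try to satisfy all the inequalities
$\ell_{iH}^{A,R}\ge0$. The rounding of a given point relies on only one average of them,
and Algorithm~2 samples from that average. The resulting linear function is large at
$x^*$, while at the current point it is a lower bound on what the rounding achieves. A
no-regret method brings these two values together.

\begin{theorem}\label{thm:main}
Let the $f_i$ be normalized monotone submodular functions given by a sampling oracle, and
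let $\delta\in(0,1)$. For $q=\lceil7/\delta\rceil$, Algorithm~2 always outputs a feasible
solution $S$ of problem~\eqref{eq:problem}, and
\[
\E f(S)\ \ge\ (\alpha_u-\delta)\,\OPT .
\]
Its running time is polynomial in $k\,n^{O(\delta^{-4})}$ and the input length. In
particular, problem~\eqref{eq:problem} has a randomized polynomial-time
$0.54$-approximation.
\end{theorem}

\paragraph{Analysis.} For $x\in\Poly$, let $\Phi(x)=\E\sum_iF_i(z_i)$, where
$z_i=(z_{ij})_j$ is computed by Steps~1--2 of Algorithm~1. The last two steps of the
rounding lose little.

\begin{claim}\label{cl:trim}
The output of Algorithm~1 on $x$ satisfies $\E f(S)\ge(1-3\epsilon)\Phi(x)$.
\end{claim}

The next identity explains the choice of $\psi$. It extends the Poisson-clock argument of
\citet{CCPV07} by starting the clock of each user at a different time. Ascending along
such averaged marginals is related to non-oblivious local search and gradient methods
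\citep{FW14,Zha22}.

\begin{claim}\label{cl:clock}
Fix $i$ and vectors $0\le z\le y\le1$ supported on $\Node_i$. Let $s$ be uniform in
$(0,1]$, let $p_j=(1-(1-z_j)s^{-y_j})_+$ and $A=\{j:p_j>0\}$, and let $R$ contain each $j$
independently with probability $p_j$. Then $\Pr\{j\in A\}=\psi(y_j,z_j)$ and
\[
\E\Bigl[f_i(R)+\sum_{j\in A}y_jf_i(j|R)\Bigr]=F_i(z).
\]
\end{claim}

Appendix~\ref{app:general} proves these two claims. Let $\E_t$ denote expectation
conditioned on the rounds before $t$, which determine $x_t$. The oracle is unbiased, so
Lemma~\ref{lem:relax} gives
\begin{equation}\label{eq:atopt}
\E_t\,g_t(x^*)\ge\alpha_uW(x^*)\ge\alpha_u(1-\epsilon)\OPT .
\end{equation}
At the point $x_t$, pairs with $\lambda_{iH}=0$ contribute nothing. For every other pair,
Claim~\ref{cl:clock} gives
\[
\E_t\,\ell_{iH}^{A_{iH},R_{iH}}(x_t)
=\lambda_{iH}\,\E\Bigl[F_i(z_i)-\sum_jw_{ij}\psi(y_{ij},z_{ij})\ \Big|\ H_i=H\Bigr],
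\]
where the expectation on the right is over Algorithm~1 run on $x_t$. Summing over $(i,H)$
removes the conditioning:
\[
\E_t\,g_t(x_t)=\Phi(x_t)+\alpha_uW(x_t)-\sum_j\E\sum_iw_{ij}\psi(y_{ij},z_{ij}).
\]
For each $j$, the pairs $(y_{ij},w_{ij})$ are independent across $i$. They satisfy
$\sum_i\E y_{ij}\le u_j$ and $\sum_i\E w_{ij}=\sum_{i,H}W_{iHj}$. Apply
Theorem~\ref{thm:single} with $v=u_j$, and note that $\alpha_{u_j}\ge\alpha_u$. Allowing
for the error $\epsilon/n^2$ at each user, we obtain
\begin{equation}\label{eq:atcur}
\E_t\,g_t(x_t)\le\Phi(x_t)+\epsilon/n .
\end{equation}

We now use the regret bound for gradient ascent with lazy projections
\citep[Theorem~2.11 with the Euclidean regularizer]{SS12}. If $\|g_t\|^2\le G^2$ for all
$t$, and $x_t$ is the projection of $\eta\sum_{\tau<t}g_\tau$ onto a closed convex set
containing $x^*$, then
\[
\sum_{t=1}^K\bigl(g_t(x^*)-g_t(x_t)\bigr)\le\frac{\|x^*\|^2}{2\eta}+\eta KG^2 .
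\]
This holds for every sequence $(g_t)$. In our case all coordinates of $x^*$ and $g_t$ lie
in $[-1,1]$, and $\eta=K^{-1/2}$. The right side is thus at most $2M\sqrt K=K\epsilon/n$.
Taking expectations and using \eqref{eq:atopt}, \eqref{eq:atcur} and $\OPT\ge1/n$, we get
\[
\frac1K\sum_{t=1}^K\E\,\Phi(x_t)\ge\alpha_u(1-\epsilon)\OPT-\frac{2\epsilon}n
\ge(\alpha_u-3\epsilon)\OPT .
\]
By Claim~\ref{cl:trim},
$\E f(S)\ge(1-3\epsilon)(\alpha_u-3\epsilon)\OPT\ge(\alpha_u-6\epsilon)\OPT$. Together with
Remark~1, this proves Theorem~\ref{thm:main}. Its last statement is the case
$\delta=0.0002$.

\subsection{A Near-Linear Alternative}

\citet{Du16} also allow $P$ arbitrary matroids on $\Item\times\Node$ in place of the user
constraints. Theorem~\ref{thm:main} does not cover that extension. A smaller factor
independent of $k$ is nevertheless available there, by combining decreasing thresholds
\citep{BV14} with the suffix technique of \citet{Kuh21} and \citet{Pha23}.

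Delete all infeasible singletons. Let $d$ be the largest value of a remaining singleton,
and let $N=kn$. Put $\tau_t=d(1+\delta)^{-t}$ for $t=0,\dots,t_{\max}$, where $t_{\max}$ is
the first index with $\tau_{t}\le\delta d/N$. Starting from $G=\emptyset$, make one pass
over the pairs for each $t$. Add $(i,j)$ to $G$ if the result is independent in all the
matroids and
\[
f_i(j|G_i)\ge\max\{\tau_t,\ 2c_{ij}f_i(G_i)\}.
\]
At the end, let $S_i=G_i$ if $c_i(G_i)\le1$. Otherwise take the shortest suffix of $G_i$,
in insertion order, whose cost exceeds $1$. Split it into its first user and the rest, and
let $S_i$ be the more valuable part.

\begin{proposition}\label{prop:fast}
For $\delta\in(0,1/2]$, this algorithm makes $O(\frac N\delta\log\frac N\delta)$ exact value
and independence queries. It returns a feasible $S$ with
$f(S)\ge\OPT/\bigl(3(1+\delta)(P+3)\bigr)$.
\end{proposition}

The proof is in Appendix~\ref{app:fast}.

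\section{Conclusion}\label{sec:end}

Multi-product influence maximization with arbitrary costs can be approximated within
$0.54$, and the factor approaches the optimal $1-1/e$ at rate $O(1/u)$ as the user
capacities grow. Three questions remain open. Is $1-1/e$ attainable for $u=1$? Remark~3
shows that a sharper single-user bound alone will not give it. Does a factor above $1/2$
hold for laminar or general matroids? Finally, the enumeration of types makes our main
algorithm impractical, and it would be valuable to obtain the same factor in near-linear
time.

\appendix
\section{Complete Proofs for Section~\ref{sec:max}}

\subsection{Single User}\label{app:single}

We start with two elementary inequalities.

\begin{lemma}\label{lem:trig}
(a) $|x|\le\frac38+\frac{x^2}2-\frac{\cos\pi x}{2\pi}$ for all real $x$.
(b) $0\le x-\sin x\le x^2/\pi$ for all $x\ge0$.
\end{lemma}

\begin{proof}
(a) By symmetry assume $x\ge0$, and put $a=x-1$. The right side minus the left side is
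$a^2/2-1/8+\cos(\pi a)/(2\pi)$. This function of $a$ is even and vanishes at $a=1/2$. Its
derivative $a-\frac12\sin\pi a$ is nonpositive on $[0,1/2]$ and nonnegative on
$[1/2,\infty)$. So the function is nonnegative.

(b) The lower bound is standard. The upper bound says that $\sin x\ge x(\pi-x)/\pi$. On
$[0,\pi/2]$ this follows from $\sin x\ge x-x^3/6$ and $\pi/2\le6/\pi$. It extends to
$[0,\pi]$ by symmetry about $\pi/2$. For $x\ge\pi$ we have
$\sin x\ge\pi-x\ge x(\pi-x)/\pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Claim~\ref{cl:overflow}}]
Put $\nu=\sum_i\E X_i^2$, $m=v-\mu\ge0$, $\kappa_1=9/32$ and $\kappa_2=25/144$. We may
assume $\nu>0$.

\emph{Step 1: passing to a compound Poisson sum.} This comparison is classical in risk
theory (see \citealp{BGGS77}). Let $X_i'$ be the sum of a Poisson$(1)$ number of
independent copies of $X_i$, independently for each $i$. For any real $a$, the function
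$\chi(x)=(a+x)_+-a_+$ is convex and vanishes at $0$, so it is superadditive on
$[0,\infty)$. Hence $\E\chi(X_i')\ge\E\chi(X_i)$. Replacing the variables one at a time
gives
\[
\E\Bigl(\sum_iX_i-v\Bigr)_+\le\E\Delta_+,\qquad\text{where }\Delta=\sum_iX_i'-v .
\]
We have $\E\Delta=-m$ and $\E\Delta^2=\nu+m^2$.

\emph{Step 2: the phase of the characteristic function.} For $\omega>0$,
\[
\E e^{\mathrm i\omega\Delta}
=\exp\Bigl(-\mathrm i\omega v+\sum_i\E\bigl[e^{\mathrm i\omega X_i}-1\bigr]\Bigr).
\]
This is a positive multiple of $e^{-\mathrm i\vartheta}$, where
$\vartheta=\omega m+\sum_i\E[\omega X_i-\sin\omega X_i]$. By Lemma~\ref{lem:trig}(b),
$0\le\vartheta\le\omega m+\omega^2\nu/\pi$. Let $r=m+\sqrt{m^2+2\nu}$, so that
$\nu=r^2/2-mr$, and take $\omega=\pi/r$. The upper bound on $\vartheta$ then equals
$\pi/2$. Therefore $\E\cos(\pi\Delta/r)\ge0$.

Applying Lemma~\ref{lem:trig}(a) to $\Delta/r$ gives $\E|\Delta|\le3r/8+(\nu+m^2)/(2r)$.
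With $\xi=2m/r\in[0,1)$, it follows that
\[
\E\Delta_+=\frac{\E|\Delta|-m}2\le\frac{5r}{16}-\frac{3m}4+\frac{m^2}{4r}
=\frac{r(1-\xi)(5-\xi)}{16}=:\Lambda .
\]

\emph{Step 3: linearization.} Since $\nu=r^2(1-\xi)/2$ and $4\kappa_1\kappa_2=25/128$,
\begin{align*}
\Lambda^2+4\kappa_2m\Lambda
&=\frac{r^2(1-\xi)}{256}\Bigl[(1-\xi)(5-\xi)^2+\frac{50}9\,\xi(5-\xi)\Bigr]\\
&=\frac{\nu}{128}\Bigl[25-\frac{65}9\xi+\frac{49}9\xi^2-\xi^3\Bigr]
\ \le\ 4\kappa_1\kappa_2\,\nu .
\end{align*}
Thus $\kappa_1\nu\ge m\Lambda+\Lambda^2/(4\kappa_2)$. Put $\rho=\mu/v=1-m/v$. By the
arithmetic--geometric mean inequality, $\Lambda^2/(4\kappa_2)+\kappa_2\rho^2\ge\rho\Lambda$.
Hence
\[
\kappa_1\nu+\kappa_2\rho^2\ge(m+\rho)\Lambda\ge\Lambda,
\]
because $m+\rho=1+m(1-1/v)\ge1$.
\end{proof}

\begin{proof}[\textbf{Proof of Claim~\ref{cl:gamma}}]
Both $\Gamma_v(y)$ and $\alpha_v$ are affine in $1/v\in[0,1]$. It suffices to treat the
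endpoints $v=\infty$ and $v=1$. By continuity we may assume $y<1$, and then
\begin{equation}\label{eq:series}
\ln h(y)=-1-\sum_{l\ge1}\frac{y^l}{l+1}.
\end{equation}

\textbf{Case 1: $v=\infty$.} Since $l+1\le l2^l$, a termwise comparison
in~\eqref{eq:series} gives $h(y)\le(1-y/2)/e$. As $1/(e-2)\ge4/3$, we obtain
$1-2h(y)\ge(1-2/e)(1+4y/3)$. Moreover,
\[
(1+4y/3)(1-y/8)=1+\tfrac{29}{24}y-\tfrac16y^2\ge1+y .
\]
Therefore $\Gamma_\infty(y)\ge\frac12+\frac12(1-2/e)=1-1/e$.

\textbf{Case 2: $v=1$.} Put $\beta=9/22$ and $\gamma=281/308$. Then
\[
\Gamma_1(y)=\frac12+\frac{11}{72}\cdot\frac{(1-2h(y))(1-\beta y)}{1+y}.
\]
We show that the last fraction is at least $5/19$, which gives
$\Gamma_1(y)\ge\frac12+\frac{55}{1368}>0.5402$. After rearrangement, the required
inequality is
\[
h(y)\le\frac7{19}\cdot\frac{1-\gamma y}{1-\beta y}.
\]
By~\eqref{eq:series}, the logarithm of the right side minus that of the left side is
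\[
\ln\frac{7e}{19}+\sum_{l\ge1}\zeta_ly^l,\qquad
\zeta_l=\frac1{l+1}-\frac{\gamma^l-\beta^l}l .
\]
Here $\ln(7e/19)>0.0014$, and
\[
\zeta_1=-\tfrac1{308},\qquad\zeta_2>\tfrac13-0.3326>0,\qquad
\zeta_3>\tfrac14-0.2304>0.019 .
\]
For $l\ge4$ we have $\gamma^l<0.7<l/(l+1)$, so $\zeta_l>0$. The difference of logarithms
is thus at least $0.0014-y/308+0.019y^3$. If $y\le0.42$, then $y/308<0.0014$. If
$y\ge0.42$, then $0.019y^2>1/308$. In both cases the difference is positive.
\end{proof}

\subsection{General Case}\label{app:general}

\begin{proof}[\textbf{Proof of Claim~\ref{cl:trim}}]
We follow the analysis of monotone contention resolution by \citet{CVZ14}. Condition on
all types, and fix $i$. Write $b=b_{iH_i}$. Step~3 treats the users independently, so
$Z_i$ contains each $j$ independently with probability $z_{ij}$. Also
$Z_i\subseteq H_i\cup L_{iH_i}$. Put $m_j=f_i(j\,|\,Z_i\cap\{1,\dots,j-1\})$. Then
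\[
F_i(z_i)=\sum_jz_{ij}\,\E m_j,\qquad f_i(S_i)\ge\sum_{j\in S_i}m_j,
\]
where the inequality uses submodularity and $S_i\subseteq Z_i$. It suffices to show that
$\E[\mathbf 1\{j\in S_i\}m_j]\ge(1-3\epsilon)z_{ij}\E m_j$ for all $j$. This is immediate
for $j\in H_i$.

Let $j$ be light, so that $b>0$. Let $C$ be the total cost of the marked users other than
$j$. Since $z_{ij'}\le y_{ij'}$ for all $j'$ and $x\in\Poly$, we have
$\E C\le(1-\epsilon)b$ and $\operatorname{Var}C\le\epsilon^3b^2$. Let $\mathcal E$ be the
event $C\le(1-\epsilon^3)b$. By Chebyshev's inequality, it fails with probability at most
$\epsilon^3/(\epsilon-\epsilon^3)^2\le2\epsilon$.

If $j$ is marked and $\mathcal E$ holds, then $j\in S_i$. User $j$ is marked with
probability $(1-\epsilon)z_{ij}$, independently of $(\mathcal E,m_j)$. Both
$\mathbf 1_{\mathcal E}$ and $m_j$ are nonincreasing functions of the independent
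membership and marking bits of the other users. By Harris's inequality they are
nonnegatively correlated. Therefore
\[
\E[\mathbf 1\{j\in S_i\}m_j]\ge(1-\epsilon)(1-2\epsilon)z_{ij}\,\E m_j
\ge(1-3\epsilon)z_{ij}\,\E m_j .
\]
Summing over $j$ and $i$, and averaging over the types, proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Claim~\ref{cl:clock}}]
If $y_j=0$, then $p_j=0$ for all $s$. Otherwise $j\in A$ exactly when
$s>(1-z_j)^{1/y_j}$, which has probability $\psi(y_j,z_j)$. On that range of $s$, we have
$s\,p_j'(s)=y_j(1-p_j(s))$.

By multilinearity, $(1-p_j)\,\partial_jF_i(p)=\E[f_i(j|R)\mid s]$. The function
$s\mapsto sF_i(p(s))$ is continuous and piecewise smooth on $(0,1]$. Outside finitely many
points,
\[
\frac{d}{ds}\bigl[sF_i(p(s))\bigr]
=F_i(p)+\sum_{j\in A}y_j(1-p_j)\,\partial_jF_i(p)
=\E\Bigl[f_i(R)+\sum_{j\in A}y_jf_i(j|R)\ \Big|\ s\Bigr].
\]
Now integrate over $(0,1]$, using $p(1)=z$ and $sF_i(p(s))\to0$ as $s\to0$.
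\end{proof}

\subsection{The Near-Linear Alternative}\label{app:fast}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fast}}]
There are $O(\delta^{-1}\log(N/\delta))$ passes, which gives the query bound. Here one
independence query tests all $P$ matroids.

Suppose that $c_i(G_i)>1$. Let $B$ be the chosen suffix and $B'=G_i\setminus B$. The
acceptance rule gives $f_i(G_i)-f_i(B')\ge2c_i(B)f_i(B')\ge2f_i(B')$. Hence
$f_i(B)\ge f_i(G_i)-f_i(B')\ge\frac23f_i(G_i)$. Both parts of $B$ fit in the budget, and
one of them has at least half of its value. So $S$ is feasible and $f(S)\ge f(G)/3$.

Let $O$ be optimal, and let $G$ be the final set. The first pass ensures $f(G)\ge d$. The
pairs $(i,j)\in O\setminus G$ with
$f_i(j|G_i)<\max\{\tau_{t_{\max}},2c_{ij}f_i(G_i)\}$ have total marginal gain at most
$(\delta+2)f(G)$. Let $O_+$ be the rest of $O\setminus G$. For $o\in O_+$, let $t(o)$ be
the first $t$ with $\tau_t\le f(o|G)$, so that $f(o|G)\le(1+\delta)\tau_{t(o)}$. By
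submodularity and monotonicity, $o$ passed the gain test in pass $t(o)$. It was therefore
rejected by a matroid.

Let $G^t$ be the set after pass $t$, and let $O^t=\{o\in O_+:t(o)\le t\}$. Each element of
$O^t$ is spanned by $G^t$ in one of the matroids, and $O^t$ is independent in all of them.
Thus $|O^t|\le P|G^t|$. Multiply this by $\tau_t-\tau_{t+1}$, with
$\tau_{t_{\max}+1}:=0$, and sum over $t$. Every element of $G$ gained at least the
threshold of its pass, so $\sum_{o\in O_+}\tau_{t(o)}\le Pf(G)$. Consequently,
\[
\OPT\le f(G)+\sum_{o\in O\setminus G}f(o|G)
\le\bigl(3+\delta+(1+\delta)P\bigr)f(G)\le3(1+\delta)(P+3)f(S).\qedhere
\]
\end{proof}

\end{document}
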